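# Empirical Bayes Estimation of an Elliptical Scale Matrix: General Losses and Exact Ranges of Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the residual sum of squares matrix, on $n\ge p\ge2$ degrees of freedom, in a linear model whose error matrix has an elliptically contoured density with scale matrix $\Sigma$. We compare Haff's estimators $a[S+tC/\mathrm{tr}(S^{-1}C)]$ with the best multiple $aS$ under losses $\mathrm{tr}\,\phi(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$ for which the multiples of $S$ have finite risk. If $\phi$ is a convex function of $\log x$ or of a power of $x$, then for every density all small $t>0$ give a uniform improvement. For normal and Student errors the same holds for every locally Lipschitz bowl-shaped $\phi$ that satisfies a growth condition and admits a best multiple. If $\phi'$ is operator monotone, as it is for the Stein and squared losses, we determine the exact range of dominance for every density. This range always contains $0<t\le 2(p-1)/(n-p+3)$, and no larger range is common to all these losses.

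**AMS Subject Classification:** 62C12, 62H12.

**Keywords and Phrases:** Scale matrix, elliptically contoured distribution, empirical Bayes estimators, invariant loss, FKG inequality.

## 1. Introduction

James and Stein [10] showed that the multiples of a Wishart matrix are inadmissible estimators of its scale matrix. Haff [9] improved on them by adding an empirical Bayes ridge term, under the Stein loss $L_1$ and the squared loss $L_2$. Kubokawa and Srivastava [14] extended the Stein–Haff identity to elliptically contoured distributions, and Khodadadi and Tarami [12] used it to study Haff's estimators in that model under the same two losses. Later work treats singular $S$ [13], elliptical densities under $L_2$ subject to a two-sided bound on the generator [7], a data-based loss [6], and a larger range under $L_1$ for normal errors [8]. These papers give sufficient conditions for one loss at a time. Here we prove dominance for infinite-dimensional classes of losses, and we obtain a necessary and sufficient condition on a class that contains both $L_1$ and $L_2$.

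Consider the model $Y=A\beta+e$, where $Y$ is $N\times p$, the known matrix $A$ is $N\times m$ of rank $m$, and $e$ has density
$$|\Sigma|^{-N/2}f\big(\mathrm{tr}(\Sigma^{-1}e^\top e)\big).$$
No smoothness of $f$ is required. Put
$$S=Y^\top\big(I-A(A^\top A)^{-1}A^\top\big)Y,\qquad n=N-m,\qquad q=p-1,\qquad k=n-p+1,$$
and assume $n\ge p\ge 2$.

The losses have the form
$$L_\phi(\hat\Sigma,\Sigma)=\mathrm{tr}\,\phi(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}),$$
that is, the sum of $\phi$ over the eigenvalues of $\hat\Sigma\Sigma^{-1}$. The risk is denoted by $R$. The choices $\phi(x)=x-\log x-1$ and $\phi(x)=(x-1)^2$ give $L_1$ and $L_2$. The function $\phi$ is always locally Lipschitz on $(0,\infty)$, zero at $1$ and positive elsewhere. We use three classes.

* $\phi$ is *bowl-shaped* if it is nonincreasing on $(0,1]$, nondecreasing on $[1,\infty)$, and for some constant $K$
$$|x\phi'(x)|\le K\{1+\phi(x/2)+\phi(2x)\}\quad\text{a.e.}\tag{1}$$
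An example is the bounded function $\min(\log^2x,1)$.

* $\phi$ is *power-convex* if $x^r\phi'(x)$ is nondecreasing for some real $r$. Equivalently, $\phi$ is a convex function of $x^{1-r}$, or of $\log x$ if $r=1$. The class contains every convex $\phi$, the entropy loss $x^{-1}+\log x-1$, the geodesic loss $\log^2x$ and the squared precision loss $(x^{-1}-1)^2$.

* $\phi$ is a *Löwner loss* if $\phi'$ is operator monotone. Equivalently (Lemma A.3), for a finite nonzero measure $\mu$ on $[0,\infty]$,
$$\phi'(x)=\int g_\lambda(x)\,\mu(d\lambda),\qquad g_\lambda(x)=\frac{(1+\lambda)(x-1)}{x+\lambda},\quad g_\infty(x)=x-1.\tag{2}$$
The class contains $L_1$, $L_2$, the von Neumann loss $x\log x-x+1$, and the power divergences $\{x^\alpha-1-\alpha(x-1)\}/\{\alpha(\alpha-1)\}$ for $0<\alpha<2$, $\alpha\neq1$.

Löwner losses are strictly convex, hence power-convex. Power-convex losses are bowl-shaped. To check (1) for them, note that $\phi(2x)\ge x\phi'(x)\int_1^2y^{-r}dy$ for $x>1$ and $\phi(x/2)\ge|x\phi'(x)|\int_{1/2}^1y^{-r}dy$ for $x<1$.

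**Standing assumption.** Every multiple $bS$, $b>0$, has finite risk, and $b=a$ minimizes this risk.

The risk of $bS$ does not depend on $\Sigma$, and $a$ depends on the loss and on $f$. For a fixed positive definite matrix $C$, Haff's estimators are
$$\hat\Sigma_t=a\Big[S+\frac{t\,C}{\mathrm{tr}(S^{-1}C)}\Big],\qquad t\ge0.\tag{3}$$

### 1.1 Synopsis

Theorems 2.1 and 2.2 show that $\hat\Sigma_t$ improves uniformly on $aS$ for all small $t>0$. The first covers every power-convex loss and every density. The second covers every bowl-shaped loss, for a class of densities that includes the normal and Student laws. For Löwner losses, Theorem 2.3 reduces dominance to one inequality that is free of unknown parameters. Theorem 2.4 gives the largest range of $t$ that is valid for all Löwner losses.

For normal errors, Haff's sufficient conditions are $t\le2(p-1)/n$ under $L_1$ and $t\le2(p-1)/(n-p+3)$ under $L_2$. The first is enlarged to $t\le2(p-1)/(n-p+1)$ in [8]. We show that Haff's $L_2$ range is in fact valid for every Löwner loss and every elliptical density.

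The Stein–Haff identity is not used. We rely instead on the positive dependence of Wishart-type eigenvalues, which goes back to Dykstra and Hewett [3]. Pairing a monotone likelihood ratio with a bowl-shaped loss, as in Theorem 2.2, is familiar from scalar variance estimation [2]. The proof of Theorem 2.3 writes (3) as a weighted average of triangular equivariant estimators of the type in [10]. Averages of such estimators with fixed weights were studied by Takemura [16]. Our weights depend on the data, and controlling this dependence is the main step.

### 1.2 Reduction of the Risk and a Correlation Inequality

The matrix $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ is distributed as $Z^\top Z$, where the $n\times p$ matrix $Z$ has density $f_0(\mathrm{tr}\,Z^\top Z)$ and
$$f_0(x)=\int_{\mathbb R^{mp}}f(x+|z|^2)\,dz .$$
We use the following standard facts [4, 15]. The variable $T=\mathrm{tr}\,W$ is independent of $W/T$, and $W/T$ is distributed as $G/\mathrm{tr}\,G$ with $G\sim W_p(n,I)$. The eigenvalues $l_i$ of $W$ have density proportional to
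$$f_0\Big(\sum_i l_i\Big)\prod_i l_i^{(n-p-1)/2}\prod_{i<j}|l_i-l_j|.\tag{4}$$
The matrix of eigenvectors may be taken Haar distributed and independent of the eigenvalues.

Let $\mathcal M$ be the compact set of positive semidefinite matrices of trace one. For $M\in\mathcal M$ and $X$ positive definite, put $u_M(X)=1/\mathrm{tr}(X^{-1}M)$. Define
$$\Delta(t,M)=E\big[\mathrm{tr}\,\phi\big(aW+at\,u_M(W)M\big)-\mathrm{tr}\,\phi(aW)\big].$$
Then
$$R(\hat\Sigma_t,\Sigma)-R(aS,\Sigma)=\Delta(t,M),\qquad M=\frac{\Sigma^{-1/2}C\Sigma^{-1/2}}{\mathrm{tr}(\Sigma^{-1}C)}.$$
As $\Sigma$ varies, $M$ runs through all positive definite members of $\mathcal M$.

Since $0\le u_M(W)M\le W$, the $i$th ordered eigenvalue of $W+tu_M(W)M$ lies in $[l_i,(1+t)l_i]$. For bowl-shaped $\phi$, its contribution to the loss is therefore at most $\phi(al_i)+\phi(a(1+t)l_i)$. Hence $\Delta$ is finite and continuous in $M$.

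Condition (1) gives
$$|\phi((1+s)x)-\phi(x)|\le4K|s|\{1+\phi(x/4)+\phi(3x)\},\qquad |s|\le\tfrac12.\tag{5}$$
So the risk of $bS$ may be differentiated under the expectation, and
$$E\sum_i l_i\phi'(al_i)=0,\tag{6}$$
with integrable summands. For power-convex $\phi$, a minimizer $a$ exists as soon as the risks are finite. Indeed, $b^rE\sum l_i\phi'(bl_i)$ is nondecreasing in $b$, and it changes sign by monotone convergence.

Finally, put $\sigma(y)=1+\sum_jy_j$ and consider a probability density on $\{0<y_1<\dots<y_q\}$ of the form
$$F(\sigma(y))\prod_j\rho_j(y_j)\prod_{i<j}(y_j-y_i),\qquad F>0\text{ log-convex},\quad\rho_j\ge0.\tag{7}$$
Each of the factors $F(\sigma(y))$, $\rho_j(y_j)$ and $(y_j-y_i)_+$ satisfies the lattice condition of Lemma A.1, and hence so does their product. Under (7), coordinatewise nondecreasing functions therefore have nonnegative covariance.

## 2. Main Results

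We state the four theorems first and then prove them. The standing assumption is in force throughout.

**Theorem 2.1.** *Let $\phi$ be power-convex and let $f$ be arbitrary. There are $t_0>0$ and $\varepsilon>0$, independent of $C$, such that*
$$R(\hat\Sigma_t,\Sigma)\le R(aS,\Sigma)-\varepsilon t\qquad\text{for all }\Sigma\text{ and all }0\le t\le t_0.\tag{8}$$

**Theorem 2.2.** *Conclusion (8) holds for every bowl-shaped $\phi$ if*

i) *$f_0$ is positive, continuously differentiable and log-convex, and*

ii) *$-xf_0'(x)/f_0(x)$ is strictly increasing.*

*In particular it holds for normal errors, where $f_0(x)\propto e^{-x/2}$, and for Student errors, where $f_0(x)\propto(1+x/\nu)^{-(\nu+np)/2}$.*

Let $P_i$ be the diagonal matrix whose only nonzero entry is a $1$ in position $i$. Put $v_i(X)=1/(X^{-1})_{ii}$, and define
$$\delta(t)=\Delta(t,P_1)=E\big[\mathrm{tr}\,\phi\big(aW+at\,v_1(W)P_1\big)-\mathrm{tr}\,\phi(aW)\big],\qquad \kappa(M)=\frac{E\,u_M(G)}{k}.$$
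The function $\delta$ involves neither $\Sigma$ nor $C$.

**Theorem 2.3.** *Let $\phi$ be a Löwner loss and let $f$ be arbitrary. Then*

i) *$R(\hat\Sigma_t,\Sigma)-R(aS,\Sigma)<\kappa(M)\,\delta(t)$ for all $t>0$ and all $\Sigma$;*

ii) *$\delta$ has exactly one positive zero $t^*$;*

iii) *for $t>0$, the estimator $\hat\Sigma_t$ dominates $aS$ if and only if $t\le t^*$, and its risk is then strictly smaller at every $\Sigma$.*

Here $\kappa(M)>0$. If $n>p+1$, Jensen's inequality and $EG^{-1}=I/(n-p-1)$ give $\kappa(M)\ge(n-p-1)/(n-p+1)$. So (i) also gives a uniform lower bound for the gain when $0<t<t^*$.

**Theorem 2.4.** *For every Löwner loss and every $f$,*
$$t^*\ge\frac{2(p-1)}{n-p+3}.$$
*Equality holds for $L_2$. For $L_1$, $t^*$ is the positive root of $\log(1+t)=(n-p+1)t/n$.*

**Remark 2.5.**

(a) Theorem 2.4 corrects the ranges printed in [12]. Theorem 2.3 of that paper allows $t\le2p/n$ under $L_1$, since its constant $\gamma(0)$ equals $1$. This fails for $p=2$, $n=10$, $t=0.4$, because $\log1.4<0.36$. The upper limit in Theorem 2.4 of that paper is negative when $n>p+1$ and $p\geq2$.

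(b) Outside the Löwner class we do not determine the exact range, and $t_0$ in (8) is not explicit.

(c) Theorem 2.1 does not extend to all convex invariant losses. Take the loss $(\mathrm{tr}\,\hat\Sigma\Sigma^{-1}-p)^2$, with $ET^2<\infty$. The best multiple satisfies $E[(aT-p)T]=0$, and $u_M(W)/T$ is independent of $T$. The risk difference is therefore $a^2t^2Eu_M(W)^2>0$.

The first two theorems rest on two lemmas. For $M\in\mathcal M$, $y\in(0,\infty)^q$ and a Haar orthogonal matrix with columns $h_0,\dots,h_q$, put
$$w(y)=E\,\frac{h_0^\top Mh_0}{h_0^\top Mh_0+\sum_{j\ge1}h_j^\top Mh_j/y_j},\qquad \omega(y)=\prod_jy_j^{(n-p-1)/2}|y_j-1|\prod_{i<j}(y_j-y_i).$$
Almost surely every $h_j^\top Mh_j$ is positive. Thus $w$ is nondecreasing, $0<w<1$, and $w(y)\to1$ as $\min_jy_j\to\infty$.

**Lemma 2.6.** *Let $\nu$ be a probability measure on $\{0<y_1<\dots<y_q\}$ with density proportional to $\omega(y)F(\sigma(y))$, where $F>0$ is log-convex. Let $\eta$ be nonincreasing on $(1,\infty)$ and negative for large arguments, with $\int\eta(\sigma)\,d\nu=0$. Then $\int w\,\eta(\sigma)\,d\nu<0$.*

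**Proof.** Choose $\sigma_0$ with $\eta(\sigma_0)<0$, and put $c=w(\sigma_0,\dots,\sigma_0)<1$. The density has the form (7), so
$$\int\min(w,c)\,\eta(\sigma)\,d\nu\le0.$$
The set $\{w>c\}$ has positive measure. On it some $y_j$ exceeds $\sigma_0$, so $\eta(\sigma)<0$ there. Hence $\int(w-c)_+\eta(\sigma)\,d\nu<0$. Adding the two inequalities proves the lemma. □

Let $x$ be an eigenvalue of $W$ chosen uniformly at random, and write the others as $xy_1<\dots<xy_q$. By (4), the pair $(x,y)$ has density proportional to
$$x^{np/2-1}\,\omega(y)\,f_0\big(x\sigma(y)\big).\tag{9}$$
Equation (6) becomes $E[x\phi'(ax)]=0$.

**Lemma 2.7.** *Let $\phi$ be bowl-shaped. If $D(M)=E[x\phi'(ax)w(y)]$ is negative for every $M\in\mathcal M$, then (8) holds.*

**Proof.** Let $t_j\downarrow0$ and $M_j\to M$ in $\mathcal M$. Almost surely the eigenvalues $l_i$ are simple and $\phi$ is differentiable at each $al_i$. If $h_i$ is the corresponding unit eigenvector, the $i$th eigenvalue of $W+t_ju_{M_j}(W)M_j$ is
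$$l_i+t_j\,u_M(W)\,h_i^\top Mh_i+o(t_j).$$
It lies in $[l_i,(1+t_j)l_i]$, so (5) permits dominated convergence:
$$\frac{\Delta(t_j,M_j)}{t_j}\longrightarrow aE\sum_il_i\phi'(al_i)\frac{h_i^\top Mh_i/l_i}{\sum_sh_s^\top Mh_s/l_s}=ap\,D(M).$$
If (8) failed, there would be $t_j\downarrow0$ and $M_j\in\mathcal M$ with $\Delta(t_j,M_j)/t_j>-1/j$. A convergent subsequence would then give $D(M)\ge0$ for some $M\in\mathcal M$. □

**Proof of Theorem 2.1.** Let $\psi(x)=x^r\phi'(x)$ be nondecreasing. It is negative on $(0,1)$. By (9), $T=x\sigma(y)$ is independent of $y$, and $y$ has density proportional to $\omega\,\sigma^{-np/2}$. Thus
$$E[x\phi'(ax)\mid y]=a^{-r}\sigma^{r-1}\eta(\sigma),\qquad \eta(s)=E\big[T^{1-r}\psi(aT/s)\big].$$
The function $\eta$ is nonincreasing. It is finite for almost every $s>1$ by Fubini's theorem, and hence for every $s>1$. By monotone convergence it is negative for large $s$.

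Put $F(s)=s^{r-1-np/2}$. The integrability in (6) gives $\int|\eta(\sigma)|F(\sigma)\,\omega\,dy<\infty$. Since $|\eta|$ is bounded away from zero for large arguments, it follows that $\int F(\sigma)\,\omega\,dy<\infty$. But $\int\omega\,dy=\infty$, so the exponent of $F$ is negative, and $F$ is log-convex.

Let $\nu$ have density proportional to $\omega F(\sigma)$. By (6), $\int\eta(\sigma)\,d\nu=0$. Moreover, $D(M)$ is a positive multiple of $\int w\,\eta(\sigma)\,d\nu$. Lemmas 2.6 and 2.7 finish the proof. □

**Proof of Theorem 2.2.** For $x<x'$, condition (ii) shows that $f_0(x's)/f_0(xs)$ is strictly decreasing in $s\ge1$. In particular this ratio is bounded. Hence $\int\omega f_0(x\sigma)\,dy$, which is finite for almost every $x$, is finite for every $x$.

Let $\nu_x$ be the conditional law of $y$ given $x$ in (9), and put $\bar w(x)=\int w\,d\nu_x$. For $x<x'$, apply Lemma 2.6 with
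$$\nu=\nu_x,\qquad F(s)=f_0(xs),\qquad \eta(\sigma)=\frac{d\nu_{x'}}{d\nu_x}-1.$$
This gives $\bar w(x')<\bar w(x)$. By (6),
$$D(M)=E\big[x\phi'(ax)\{\bar w(x)-\bar w(1/a)\}\big].$$
The integrand is nonpositive. It is negative with positive probability, because $x$ has a positive density and $\phi$ is not constant. Now apply Lemma 2.7. □

For the last two theorems we condition on $T$. Fix $\tau>0$ and let $V=\tau G/\mathrm{tr}\,G$. Given $T$, the matrix $aW$ has this law with $\tau=aT$.

Write a positive definite matrix as
$$X=[v,z,B]=\begin{pmatrix}v+z^\top z&z^\top B^{1/2}\\B^{1/2}z&B\end{pmatrix},$$
where $B$ is $q\times q$. Then $v=v_1(X)$, $X+sP_1=[v+s,z,B]$ and $cX=[cv,\sqrt c\,z,cB]$. For $0<\lambda<\infty$, taking a Schur complement gives
$$\{(X+\lambda I)^{-1}\}_{11}=J(v,z,B):=\frac1{\lambda+v+\lambda z^\top(B+\lambda I)^{-1}z}.\tag{10}$$
For $s\ge0$ put
$$\chi_s=\{(V+s\,v_1(V)P_1+\lambda I)^{-1}\}_{11}.$$

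**Lemma 2.8.** *Let $M=\mathrm{diag}(c_1,\dots,c_p)\in\mathcal M$ be positive definite. For $s\ge0$ and $0<\lambda<\infty$,*
$$E[u_M(V)\chi_s]\ge\kappa(M)\,E[v_1(V)\chi_s].$$

**Proof.** Write $u=u_M(V)$ and $v_1=v_1(V)$. Let $E^*$ denote expectation under the probability measure obtained by weighting with $v_1$. By homogeneity, $E^*[u/v_1]=Eu/Ev_1=\kappa(M)$. So we must show that $u/v_1$ and $\chi_s$ have nonnegative covariance under $E^*$.

*Step 1: coordinates.* Let $G=[v,z,B]$ and write $B=G_{11}HD_bH^\top$, where $H$ is orthogonal, $D_b=\mathrm{diag}(b_1,\dots,b_q)$ and $b_1<\dots<b_q$. Put
$$\zeta=H^\top z/\sqrt{G_{11}},\qquad \xi_0=v/G_{11},\qquad \xi_j=\zeta_j^2\quad(1\le j\le q).$$
By Lemma A.2, $H$, $\xi$ and $b$ are independent. The matrix $H$ is Haar distributed, and $\xi$ is Dirichlet$(k/2,1/2,\dots,1/2)$. Integrating out $G_{11}\sim\chi^2_n$ shows that $b$ has density proportional to
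$$\sigma(b)^{-np/2}\prod_jb_j^{(n-p)/2}\prod_{i<j}(b_j-b_i).$$
Now $v_1=\tau\xi_0/\sigma(b)$. Hence $H$, $\xi$ and $b$ remain independent under $E^*$. The vector $\xi$ becomes Dirichlet with parameters $d_0=k/2+1$ and $d_1=\dots=d_q=1/2$. The exponent of $\sigma(b)$ drops by one, so the density of $b$ has the form (7).

Since $\sum\xi_j=1$, formula (10) gives
$$\chi_s=\Big(\sum_{j=0}^qQ_j\xi_j\Big)^{-1},\qquad Q_0=\lambda+\frac{(1+s)\tau}{\sigma(b)},\qquad Q_j=\lambda+\Big(\frac{b_j}\lambda+\frac{\sigma(b)}\tau\Big)^{-1}.$$
Thus $Q_0>Q_1>\dots>Q_q$, and $\chi_s$ is nondecreasing in each $b_j$.

Block inversion gives
$$\frac{v_1}u=c_1+\mathrm{tr}\big\{\mathrm{diag}(c_2,\dots,c_p)H\Gamma H^\top\big\},\qquad \Gamma=D_b^{-1/2}(\xi_0I+\zeta\zeta^\top)D_b^{-1/2}.$$
The average of $u/v_1$ over $H$ is therefore a nonincreasing function of the ordered eigenvalues of $\Gamma$. These depend only on $(\xi,b)$, and we call the average $U(\xi,b)$. The matrix $\Gamma$ has the same eigenvalues as
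$$(\xi_0I+\zeta\zeta^\top)^{1/2}D_b^{-1}(\xi_0I+\zeta\zeta^\top)^{1/2}.$$
Hence $U$ is nondecreasing in each $b_j$.

*Step 2: reweighting $\xi$.* For $0<\theta_0\le\dots\le\theta_q$, put $(\theta*\xi)_j=\theta_j\xi_j/\sum_i\theta_i\xi_i$. We claim that
$$U(\theta*\xi,b)\ge U(\xi,b).\tag{11}$$
Set $b_0=0$. The function $x\mapsto\sum_{i=0}^q\xi_i/(b_i-x)$ increases from $-\infty$ to $\infty$ on each interval $(b_{j-1},b_j)$. Let $x_j$ be its zero there. The determinant formula for a rank-one perturbation shows that the eigenvalues of $\Gamma$ are $\xi_0/x_1,\dots,\xi_0/x_q$.

Clearing denominators and comparing leading coefficients gives
$$\sum_{i=0}^q\xi_i\prod_{j\ne i}(b_j-x)=\prod_{j=1}^q(x_j-x).$$
At $x=0$ this reads $\xi_0\prod_{j\ge1}b_j=\prod_jx_j$. The eigenvalues of $\Gamma$ are therefore
$$\frac{\prod_{i\ne j}x_i}{b_1\cdots b_q},\qquad j=1,\dots,q.\tag{12}$$
On the other hand,
$$\sum_i\frac{\theta_i\xi_i}{b_i-x_j}=\sum_i\frac{(\theta_i-\theta_j)\xi_i}{b_i-x_j}\ge0,$$
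since every term of the second sum is nonnegative. So replacing $\xi$ by $\theta*\xi$ increases none of the zeros $x_j$. By (12) it increases no eigenvalue of $\Gamma$, which proves (11).

*Step 3: covariance given $b$.* Let $d=\sum d_j=n/2+1$. Represent $\xi$ by normalized independent gamma variables. For positive $\theta$, integrating out their sum shows that the law of $\theta*\xi$ has density
$$\prod_j\theta_j^{-d_j}\Big(\sum_j\xi_j/\theta_j\Big)^{-d}$$
with respect to the law of $\xi$. Also,
$$\chi_s=(d-1)\int_0^\infty\Big(\sum_j(Q_j+x)\xi_j\Big)^{-d}dx.$$
Take $\theta_j(x)=1/(Q_j+x)$, which increases with $j$. By (11),
$$\begin{aligned}E^*[U\chi_s\mid b]&=(d-1)\int_0^\infty\prod_j(Q_j+x)^{-d_j}\,E^*\big[U(\theta(x)*\xi,b)\mid b\big]\,dx\\&\ge E^*[U\mid b]\,(d-1)\int_0^\infty\prod_j(Q_j+x)^{-d_j}dx\\&=E^*[U\mid b]\;E^*[\chi_s\mid b].\end{aligned}$$

*Step 4: covariance in $b$.* By Step 1, the last two factors are bounded nondecreasing functions of $b$, and the density of $b$ has the form (7). Hence $E^*[U\chi_s]\ge E^*U\cdot E^*\chi_s$, as required. □

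**Lemma 2.9.** *For $0<\lambda<\infty$ and $0<t\le2q/(k+2)$,*
$$\int_0^tE[v_1(V)\chi_s]\,ds\ge\frac{tk}{np}\,E\,\mathrm{tr}\{V(V+\lambda I)^{-1}\}.$$

**Proof.** Write $G=Z^\top Z$ with $Z$ standard normal. We use two facts. First, if $\ell(Z)\ge0$ is homogeneous of degree two, then $E[\ell/\mathrm{tr}\,G]=E[\ell]/(np)$, by independence of length and direction. Second, weighting a $\chi^2_\nu$ law by its argument gives $\nu$ times the $\chi^2_{\nu+2}$ law.

Let $v\sim\chi^2_{k+2}$, $y\sim N_q(0,I)$, $z\sim N_q(0,I)$ and $B\sim W_q(n-1,I)$ be independent. Put
$$v_0=v+|y|^2\sim\chi^2_{n+2},\qquad \rho=\frac\tau{v_0+|z|^2+\mathrm{tr}\,B}.$$
Since $B+yy^\top\sim W_q(n,I)$, the two facts and Lemma A.2 give
$$E[v_1(V)\chi_s]=\frac{k\tau}{np}\,EJ\big((1+s)\rho v,\sqrt\rho\,z,\rho(B+yy^\top)\big).\tag{13}$$

Next write $G=G_0+gg^\top$, where $g^\top$ is the first row of $Z$. The rows are exchangeable, so
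$$E\,\mathrm{tr}\{V(V+\lambda I)^{-1}\}=n\,E\Big[\frac{\tau}{\mathrm{tr}\,G}\,g^\top(V+\lambda I)^{-1}g\Big]=\frac\tau p\,E\big[g^\top(V+\lambda I)^{-1}g\big].$$
By orthogonal invariance of $G_0$, we may take $g$ along the first coordinate axis. The last integrand is then $|g|^2\{(V+\lambda I)^{-1}\}_{11}$. Weighting by $|g|^2$ produces a factor $p$ and turns $|g|^2$ into a $\chi^2_{p+2}$ variable. The coordinate $v$ of $G_0$ is $\chi^2_{k-1}$, and the sum of the two is $\chi^2_{n+2}$. Therefore
$$E\,\mathrm{tr}\{V(V+\lambda I)^{-1}\}=\tau\,EJ(\rho v_0,\sqrt\rho\,z,\rho B).\tag{14}$$

The function $J$ is nondecreasing in its matrix argument, so deleting $yy^\top$ does not increase (13). It is also convex and decreasing in its first argument. The ratio $v/v_0$ is independent of $(v_0,z,B)$ and has mean $(k+2)/(n+2)$. If $s$ is independent of these variables and uniform on $[0,t]$, then
$$E[(1+s)v\mid v_0,z,B]=\Big(1+\frac t2\Big)\frac{k+2}{n+2}\,v_0\le v_0,$$
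because $n+2=k+2+q$. Jensen's inequality, conditionally on $(v_0,z,B)$, now shows that the average of (13) over $s$ is at least $k/(np)$ times (14). □

We pass from these lemmas to the functions (2) through the identity
$$g_\lambda(x)=(1+\lambda)-\frac{(1+\lambda)^2}{x+\lambda},\qquad 0<\lambda<\infty.\tag{15}$$
Since $|g_\lambda(x)|\le x+x^{-1}$, we have, with $v_i=v_i(V)$,
$$v_i\,|g_\lambda(V+sv_iP_i)_{ii}|\le(1+s)\tau^2+1,\qquad |\mathrm{tr}\,Vg_\lambda(V)|\le\tau^2+p.$$
Also $c_iu_M(V)\le v_i$ for $M=\mathrm{diag}(c_1,\dots,c_p)$. These bounds justify the limits $\lambda\to0$ and $\lambda\to\infty$ below, as well as the integration with respect to $\mu$.

**Proof of Theorem 2.3.** (i) By orthogonal invariance we may take $M=\mathrm{diag}(c_1,\dots,c_p)$ with all $c_i>0$. Write $u=u_M(V)$ and $\pi_i=c_iu/v_i$. These weights are positive and sum to one, and
$$V+tuM=\sum_i\pi_i\,(V+tv_iP_i).$$
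The function $\mathrm{tr}\,\phi$ is strictly convex, so
$$\begin{aligned}\mathrm{tr}\,\phi(V+tuM)-\mathrm{tr}\,\phi(V)&<\sum_i\pi_i\big\{\mathrm{tr}\,\phi(V+tv_iP_i)-\mathrm{tr}\,\phi(V)\big\}\\&=\sum_ic_i\int_0^tu\,\phi'(V+sv_iP_i)_{ii}\,ds.\end{aligned}\tag{16}$$
Combine Lemma 2.8, applied after a permutation of coordinates, with (15) and $Eu=\kappa(M)Ev_1$. This gives
$$E\big[u\,g_\lambda(V+sv_iP_i)_{ii}\big]\le\kappa(M)\,E\big[v_1\,g_\lambda(V+sv_1P_1)_{11}\big]$$
for $0<\lambda<\infty$, and by passing to the limit also for $\lambda=0$ and $\lambda=\infty$. Integrate with respect to $\mu$ and substitute in (16). Since $\sum c_i=1$,
$$E\big[\mathrm{tr}\,\phi(V+tuM)-\mathrm{tr}\,\phi(V)\big]<\kappa(M)\,E\big[\mathrm{tr}\,\phi(V+tv_1P_1)-\mathrm{tr}\,\phi(V)\big].$$
The factor $\kappa(M)$ does not depend on $\tau$. Putting $\tau=aT$ and averaging over $T$ proves (i).

(ii) Let $0<t\le2q/(k+2)$. Lemma 2.9, identity (15) and $Ev_1=k\tau/(np)$ give
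$$\int_0^tE\big[v_1\,g_\lambda(V+sv_1P_1)_{11}\big]\,ds\le\frac{tk}{np}\,E\,\mathrm{tr}\,Vg_\lambda(V).$$
This too extends to $\lambda=0$ and $\lambda=\infty$. Integrating with respect to $\mu$ and the law of $T$, and using (6), we obtain
$$\delta(t)\le\frac{tk}{np}\,E\sum_ial_i\phi'(al_i)=0,\qquad 0<t\le\frac{2q}{k+2}.\tag{17}$$
The function $\delta$ is finite and strictly convex, and $\delta(0)=0$. It tends to infinity by Fatou's lemma, because the largest eigenvalue of $W+tv_1(W)P_1$ tends to infinity. With (17), this shows that $\delta$ has a unique positive zero $t^*$. It is negative on $(0,t^*)$ and positive on $(t^*,\infty)$.

(iii) For $0<t\le t^*$, part (i) gives a strictly smaller risk at every $\Sigma$. For $t>t^*$, let $M$ tend to $P_1$ through positive definite members of $\mathcal M$. Then $\Delta(t,M)\to\delta(t)>0$, so $\hat\Sigma_t$ has larger risk than $aS$ at some $\Sigma$. □

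**Proof of Theorem 2.4.** The lower bound follows from (17), since $2q/(k+2)=2(p-1)/(n-p+3)$.

To compute the two special cases, put $\gamma_1=ET/(np)$ and $\gamma_2=ET^2/\{np(np+2)\}$. For $j=1,2$, the expectation of a function of $W$ that is homogeneous of degree $j$ equals $\gamma_j$ times its expectation at $G$.

Under $L_1$ we have $a=1/(n\gamma_1)$ and $|W+tv_1(W)P_1|=(1+t)|W|$. Hence
$$\delta(t)=\frac{tk}{n}-\log(1+t).$$

Under $L_2$ we have $E\,\mathrm{tr}\,G^2=np(n+p+1)$, so $\gamma_1=a\gamma_2(n+p+1)$. By Lemma A.2,
$$Ev_1(G)=k,\qquad Ev_1(G)^2=k(k+2),\qquad E[v_1(G)G_{11}]=k(n+2).$$
Therefore
$$\begin{aligned}\delta(t)&=2a^2t\gamma_2k(n+2)-2at\gamma_1k+a^2t^2\gamma_2k(k+2)\\&=a^2\gamma_2\,kt\,\{(k+2)t-2(p-1)\}.\end{aligned}$$
Its positive zero is $2(p-1)/(n-p+3)$. □

## Appendix

The following published results are used above.

**Lemma A.1** (FKG inequality [5, 11]). *Suppose that a probability density $\pi$ on $\mathbb R^q$ satisfies $\pi(y\vee y')\pi(y\wedge y')\ge\pi(y)\pi(y')$ for all $y,y'$, where the maximum and minimum are coordinatewise. Then any two coordinatewise nondecreasing functions, one bounded and the other integrable, have nonnegative covariance under $\pi$.*

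**Lemma A.2** ([15, Chapter 3]). *If $[v,z,B]\sim W_p(\nu,I)$ for an integer $\nu\ge p-1$, then $v\sim\chi^2_{\nu-p+1}$, $z\sim N_q(0,I)$ and $B\sim W_q(\nu,I)$ are independent. Here $v=0$ if $\nu=p-1$.*

**Lemma A.3** (Löwner's theorem [1, Chapter V]). *A function $g$ on $(0,\infty)$ with $g(1)=0$ is operator monotone if and only if $g=\int g_\lambda\,\mu(d\lambda)$ for a finite positive measure $\mu$ on $[0,\infty]$, with $g_\lambda$ as in (2).*
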